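# The Limits of Interior Point Methods for Sequential Testing by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point methods let a bettor use the whole decision space rather than half of it. Chen and Wang proposed them for sequential testing of scalar means, and identified linear growth of the cumulative gradients as the condition under which their regret is small. We determine how far such guarantees extend to vector observations without dependence on the dimension. On a halved strongly convex decision space, linear growth is known to give regret $O(\ln T)$. We show that on the whole space it can leave every bettor with regret $\Omega(\sqrt T)$. Over strongly convex decision spaces with modulus of smoothness $O(\rho)$, the minimax regret has order
$$\sum_{t\le T}\rho(t^{-1/2})\ \text{ under linear growth},\qquad \Big(T\sum_{t\le T}\rho(t^{-1/2})^2\Big)^{1/2}\ \text{ in general}.$$
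Both rates are attained by closed-form updates. The second shows that the $\sqrt{T\ln T}$ regret of the logarithmic barrier cannot be improved on strongly convex spaces. The obstruction also applies to tests that do not bet. For $\rho(s)=s^a$ with $1\le a<2$, and i.i.d. alternatives with linear growth, the second-order term of the minimax expected rejection time over all level-$\alpha$ tests has order $(\ln(1/\alpha))^{1-a/2}$.

## 1 Introduction

A sequential test reads observations one at a time and may reject the null hypothesis whenever it chooses. Testing by betting builds such a test from a game that is fair under the null. Let $g_1,g_2,\dots$ lie in the unit ball of a normed space. For instance, $g_t=x_t-y_t$ may be the difference of two feature vectors. The task is

> **(Vector mean testing):** $\quad\mathcal H_0:\ \mathbb E[g_t\mid\mathcal F_{t-1}]=0$ for all $t$, $\quad$ versus $\quad\mathcal H_1:$ $\mathcal H_0$ fails.

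Before round $t$ the bettor picks $\theta_t$ in the dual unit ball $\mathcal K$, the largest set of bets that keeps wealth nonnegative. Its wealth is
$$W_0=1,\qquad W_t=W_{t-1}\,(1-\langle g_t,\theta_t\rangle).$$
By Ville's inequality [Vil39], rejecting when $W_t\ge1/\alpha$ has level $\alpha$. The speed of rejection is controlled by the regret for the losses $\ell_t(\theta)=-\ln(1-\langle g_t,\theta\rangle)$.

The gradients of these losses are unbounded near the boundary of $\mathcal K$, so it is common to bet only in $\mathcal K/2$. This can lose a constant fraction of the growth rate. For $\mathcal K=[-1,1]$, Chen and Wang [CW25] instead run Follow-the-Regularized-Leader (FTRL) with a logarithmic barrier. Their main guarantees assume that $G_t=\sum_{s\le t}\nabla\ell_s(\theta_s)$ satisfies
$$\textbf{(Linear growth)}\qquad \|G_t\|\ge ct\quad\text{for all }t\ge t_0.\tag{1}$$
Under (1) they state a regret bound that is constant apart from the value of the barrier at the comparator, and they deduce a bound on the expected rejection time.

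Both the algorithm and condition (1) make sense in any dimension, and there are two reasons to expect dimension-free guarantees. The same barrier has dimension-free regret on the Hilbert ball [RS15]. Also, when gradients are bounded, (1) gives regret $O(\ln T)$ on every strongly convex set [HLGS17]. We therefore ask: *on a strongly convex decision space, how small can the regret and the rejection time be for a bettor that competes with the whole space?*

The answer depends on the smoothness of $\mathcal K$, which plays no role in the bound for $\mathcal K/2$. First, we find the minimax regret under (1) for every modulus of smoothness (Theorem 1). Second, we show that the same obstruction delays every level-$\alpha$ test on i.i.d. data (Theorem 2). Third, we find the minimax regret without (1), including logarithmic factors (Theorem 3). For modulus $s^a$, and with $b=\ln(1/\alpha)$, the rates are as follows.

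| | $a=2$ | $1<a<2$ | $a=1$ (no smoothness) |
|---|---|---|---|
| Regret on $\mathcal K/2$ under (1), known | $O(\ln T)$ | $O(\ln T)$ | $O(\ln T)$ |
| Regret on $\mathcal K$ under (1) | $\Theta(\ln T)$ | $\Theta(T^{1-a/2})$ | $\Theta(\sqrt T)$ |
| Second-order term of the rejection time | $O(\ln b)$ | $\Theta(b^{1-a/2})$ | $\Theta(\sqrt b)$ |
| Regret on $\mathcal K$, arbitrary data | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt{T\ln T})$ |

Each upper bound holds for every strongly convex decision space with that modulus. Each lower bound holds on one explicit such space, whose norm is within a factor of two of a Hilbert norm. The lower bounds need many dimensions, so they say nothing against the scalar results of [CW25].

## 2 Preliminaries

Let $X$ be a separable reflexive real Banach space with norm $\|\cdot\|$, dual norm $\|\cdot\|_*$ and dual unit ball $\mathcal K$. We write
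$$w_t(\theta)=1-\langle g_t,\theta\rangle,\qquad w_t=w_t(\theta_t),\qquad\nabla_t=\nabla\ell_t(\theta_t)=g_t/w_t,$$
and $\mathrm{Regret}_T=\sup_{\theta\in\mathcal K}\sum_{t\le T}(\ell_t(\theta_t)-\ell_t(\theta))$. Note that $1-\|g_t\|\|\theta\|_*\le w_t(\theta)\le2$. In (1), $c\in(0,1]$ and $t_0$ is a positive integer.

### 2.1 Definition: Level-$\alpha$ tests and their overhead

A level-$\alpha$ test is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under $\mathcal H_0$. For i.i.d. observations $g\sim Q$, let $w(\theta)=1-\langle g,\theta\rangle$ and let $\theta_*$ attain
$$\omega_*=\max_{\theta\in\mathcal K}\mathbb E\ln w(\theta).$$
A maximizer exists because the objective is concave and upper semicontinuous and $\mathcal K$ is weakly compact. The variable $w(\theta_*)$ is almost surely positive and unique.

The *overhead* of $\tau$ is $\omega_*\mathbb E_Q\tau-\ln(1/\alpha)$. By Wald's identity, a bettor who knows $\theta_*$ has overhead at most $\ln2$.

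For $\theta\in\mathcal K$, differentiating from $\theta_*$ towards $\theta$ and using Fatou's lemma gives the standard inequality $\mathbb E[w(\theta)/w(\theta_*)]\le1$. Its case $\theta=0$ shows that $\bar g=\mathbb E[g/w(\theta_*)]$ exists. Define
$$c(Q)=\|\bar g\|.$$
This is the almost sure limit of $\|G_t\|/t$ for the bettor who plays $\theta_*$, so $c(Q)\ge c$ is the population form of (1).

Since $\mathbb E[w(\theta)/w(\theta_*)]=1+\langle\bar g,\theta_*-\theta\rangle$ is at most $1$ on $\mathcal K$, we have $\langle\bar g,\theta_*\rangle=-c(Q)$. Hence
$$\mathbb E[w(\theta)/w(\theta_*)]\le1-c(Q)(1-\|\theta\|_*).\tag{2}$$
Taking $\theta=0$ and applying Jensen's inequality gives $\omega_*\ge c(Q)$.

### 2.2 Definition: Regular decision spaces

A *profile* is a convex function $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(0)=0$, $\rho(1)=1$ and $s\mapsto\rho(\sqrt s)$ is concave. Examples are $s^a$ for $1\le a\le2$. For real $t>0$ put $\rho_t=\rho(t^{-1/2})$. The definition implies
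$$t\rho_t\text{ is nondecreasing},\qquad\sqrt t\rho_t\text{ is nonincreasing},\qquad t^{-1}\le\rho_t\le t^{-1/2}\ \ (t\ge1).\tag{3}$$
Let $N(x)=\rho^{-1}(x)^{-2}$ be the inverse of $t\mapsto\rho_t$. By (3), $xN(x)$ is nonincreasing and is at least $1$ for $x\le1$. For real $T\ge1$, define the sums over positive integers
$$A_T=\sum_{t\le T}\rho_t,\qquad\Lambda_T=\sum_{t\le T}\rho_t^2.$$

We call $X$ *$(\rho,D,L)$-regular*, where $D,L\ge1$, if the following hold whenever $\|u\|_*=1$.

* **(R1) Strong convexity.** If $\|h\|=\langle h,u\rangle=1$, then $1-\langle h,\theta\rangle\ge\|\theta-u\|_*^2/(4D)$ for all $\theta\in\mathcal K$.
* **(R2) Smoothness.** $\|u+v\|_*+\|u-v\|_*\le2+2L\rho(\|v\|_*)$ for all $v$.

For $\rho(s)=s$, (R2) holds in every space. Throughout, $H=34DL^2$.

By (R1), each $x\ne0$ has a unique $J(x)\in\mathcal K$ with $\langle x,J(x)\rangle=\|x\|$. Set $J(0)=0$. For $\theta\in\mathcal K$ and $d=\|\theta-J(x)\|_*$, (R1) gives $\langle x+y,\theta\rangle\le\|x\|(1-d^2/(4D))+\langle y,J(x)\rangle+\|y\|d$. Maximizing over $d$ yields
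$$\|x+y\|\le\|x\|+\langle y,J(x)\rangle+D\|y\|^2/\|x\|\qquad(x\ne0).\tag{4}$$

### 2.3 Betting on the halved decision space

For comparison, we record the argument of [HLGS17] in our notation.

**Lemma 1.** *Assume (R1) and play $\theta_t=-J(G_{t-1})/2$. Under (1), the regret against $\mathcal K/2$ is at most $2t_0+(2D/c)(1+\ln T)$.*

*Proof.* By convexity, the regret is at most $\frac12\sum_t(\|G_t\|-\|G_{t-1}\|-\langle\nabla_t,J(G_{t-1})\rangle)$. Since $\|\nabla_t\|\le2$, each summand is at most $4$. For $t>t_0$ it is at most $4D/(c(t-1))$ by (4). ∎

### 2.4 Related works on curved sets and the logarithmic loss

Huang et al. [HLGS17] prove logarithmic upper and lower bounds under linear growth for bounded linear losses on curved sets. Kerdreux et al. [KdP21] extend the upper bounds to uniformly convex sets. These bounds depend on the convexity of the set and not on its smoothness. Vector bets in a halved ball are used in [CO18, Zha26]. Multivariate bets on full decision spaces are studied in finite dimension in [RW24, AMZ26]. There, universal portfolios [CO96] give regret $O(d\ln T)$.

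The closest dimension-free result is due to Rakhlin and Sridharan [RS15, Section 6.1]. They apply the self-concordant analysis of [AHR12] to obtain regret $O(\sqrt{T\ln T})$ on the Hilbert ball. Jia et al. [JPR25] characterize worst-case log-loss regret in the Donsker regime up to logarithmic factors. Neither work treats (1), and their lower bounds do not separate $\sqrt T$ from $\sqrt{T\ln T}$.

Our constructions use two known ideas. Rare outcomes near the boundary make the logarithmic loss harder [BFR20], and an adversary can keep moving in fresh orthogonal directions [ABRT08]. What we add is a strongly convex set on which these ideas can be combined, with or without linear growth.

First-order optimal rejection times are obtained in [WSSJ25, AR25]. Finer results for scalar observations appear in [Pol78, DA26, Ora26].

## 3 Main results: The price of the whole decision space

### 3.1 FTRL with a barrier fitted to the decision space

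A *depth function* is a nonincreasing Lipschitz map $\delta:[0,\infty)\to(0,1]$ with $\delta(0)=1$. It prescribes the distance from the bet to the boundary.

> **Algorithm 1.** Set $G_0=0$. For $t=1,2,\dots$:
> 1. Let $\delta_t=\delta(\|G_{t-1}\|)$ and play $\theta_t=-(1-\delta_t)J(G_{t-1})$.
> 2. Observe $g_t$ and set $G_t=G_{t-1}+g_t/w_t$.

Put $\Psi(S)=\int_0^S\delta$ and $\phi(S)=S-\Psi(S)\ge0$. Algorithm 1 is FTRL with regularizer $\phi^*(\|\theta\|_*)$, where $\phi^*$ is the convex conjugate of $\phi$. We analyze it through
$$\Delta_t=\phi(\|G_t\|)-\phi(\|G_{t-1}\|)+\langle\nabla_t,\theta_t\rangle.$$
The next lemma replaces self-concordance. Its last case uses the fact that, when $\mathcal K$ is smooth, a large gradient is nearly parallel to $G_{t-1}$.

**Lemma 2.** *Let $X$ be $(\rho,D,L)$-regular and let $S=\|G_{t-1}\|$. Suppose $|\delta'|\le\zeta$ almost everywhere within distance $1/\delta_t$ of $S$. Then*
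$$\Delta_t\le\frac1{w_t}\Big(\frac{\zeta}{2\delta_t}+\kappa\Big)$$
*for each of the following choices:*

1. *$\kappa=0$, if $\delta_t=1$;*
2. *$\kappa=D(1-\delta_t)/(S\delta_t)$, if $S>0$;*
3. *$\kappa=32DL^2\delta_tN(\delta_t)/S$, if $S\delta_t\ge2$.*

*Proof.* Write $g=g_t$, $w=w_t$ and $u=-J(G_{t-1})$. Since $\|\nabla_t\|\le1/w\le1/\delta_t$, Taylor's formula gives
$$\Delta_t\le(1-\delta_t)\mathcal B+\frac{\zeta}{2w\delta_t},\qquad\mathcal B:=\|G_t\|-S+\langle\nabla_t,u\rangle.$$
This proves case 1. By (4), $\mathcal B\le D/(w^2S)\le D/(w\delta_tS)$, which proves case 2.

For case 3 let $h=-G_{t-1}/S$, so that $\langle h,u\rangle=1$. Apply (4) with $x=-(S-1/w)h$ and $y=(g-h)/w$. Since $S-1/w\ge S/2$, we have $J(x)=-u$ and
$$\mathcal B\le2D\|g-h\|^2/(w^2S).$$
Considering the two signs of $\langle g,u\rangle$ shows that $1-\langle g,u\rangle\le2w$. Let $s=\rho^{-1}(w)$ and $v=sJ(g-h)$. By (R2),
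$$2+2Lw\ge\langle g,u+v\rangle+\langle h,u-v\rangle\ge2-2w+s\|g-h\|.$$
Hence $\|g-h\|^2/w^2\le16L^2N(w)\le16L^2\delta_tN(\delta_t)/w$. ∎

Individual gradients may be large, but their average is bounded.

**Lemma 3.** *Suppose $\Delta_t\le k_t/w_t$ with $k_t\le1/2$ in every round. Then for all $T$ and all $\theta\in\mathcal K$,*
$$\sum_{t\le T}\frac1{w_t}\le2T,\qquad\sum_{t\le T}\Big(\frac{w_t(\theta)}{w_t}-1\Big)\le\Psi(2T)+\sum_{t\le T}\frac{k_t}{w_t}.$$
*The last expression also bounds $\mathrm{Regret}_T$.*

*Proof.* We have $\langle\nabla_t,\theta_t\rangle=1/w_t-1$ and $\phi\ge0=\phi(0)$. So $\sum_t(1/w_t-1)\le\sum_t\Delta_t\le\frac12\sum_t1/w_t$. This proves the first claim and gives $\|G_T\|\le2T$.

Next, $w_t(\theta)/w_t-1=\langle\nabla_t,\theta_t-\theta\rangle$. The sum of these terms is at most $\sum_t\langle\nabla_t,\theta_t\rangle+\|G_T\|=\sum_t\Delta_t+\Psi(\|G_T\|)$. The claim about regret follows from $\ln x\le x-1$. ∎

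Under linear growth we use
$$\delta(S)=\min\{1,\rho_{\eta S}\},\qquad\delta(0)=1.\tag{5}$$
For $\rho(s)=s^2$ the regularizer is a logarithmic barrier. For $\rho(s)=s^a$ with $a<2$ it grows like $(1-\|\theta\|_*)^{1-2/a}$.

**Lemma 4.** *For (5) with $\eta\le1/(2H)$, Lemma 3 applies with $k_t=H\eta\delta_t$. Moreover, $\Psi(2T)\le2A_T/\eta$ for all real $T\ge1$.*

*Proof.* For $1\le x\le y$, (3) gives $1/\rho_y-1/\rho_x\le(y-x)/(x\rho_x)\le y-x$. So $1/\delta$ is $\eta$-Lipschitz. Within distance $1/\delta_t$ of $S$ we therefore have $\delta\le2\delta_t$ and $|\delta'|\le4\eta\delta_t^2$.

If $\delta_t<1$, then $N(\delta_t)=\eta S$ and $S\delta_t\ge1/\eta\ge2$. Cases 1 and 3 of Lemma 2 give $w_t\Delta_t\le(2+32DL^2)\eta\delta_t\le H\eta\delta_t$. Finally, $\eta\Psi(2T)\le\int_0^T\min\{1,\rho_x\}\,dx\le1+A_T\le2A_T$. ∎

### 3.2 A hard decision space

Take a Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_{n,i})_{n,i\ge1}$. We say that $e_{n,i}$ has *type* $n$, and we write $e_0=e_{1,1}$. Define a box and a decision space by
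$$\mathcal C=\{\theta:|\langle e_{n,i},\theta\rangle|\le n^{-1/2}\text{ for all }n,i\},\qquad\mathcal K_\rho=\{\theta:|\theta|^2+\rho(\operatorname{dist}(\theta,\mathcal C))\le1\},$$
where the distance is Euclidean. Inside the box, $\mathcal K_\rho$ agrees with the Euclidean unit ball.

Let $X_\rho$ be the same vector space with norm $\|g\|=\sup_{\theta\in\mathcal K_\rho}\langle g,\theta\rangle$. Then $|\theta|\le\|\theta\|_*\le2|\theta|$ and $\|g\|\le|g|$. Put $\beta_n=\sqrt n\rho_n$.

**Lemma 5.** *$X_\rho$ is $(\rho,8,22)$-regular.*

The proof is in Appendix A. Trimming the ball outside the box admits additional observations, which we call *spikes*.

**Lemma 6.** *Let $|u|=1$, let $e$ have type $n\ge4$, and let $\sigma=\pm1$. The spike*
$$z(u,\sigma e)=(1-\rho_n)u-\tfrac14\beta_n\sigma e$$
*has norm at most $1-\rho_n/2$ in $X_\rho$.*

*Proof.* Let $\theta\in\mathcal K_\rho$ be at distance $d$ from $\mathcal C$. Then $\langle u,\theta\rangle\le1-\rho(d)/2$ and $|\langle e,\theta\rangle|\le n^{-1/2}+d$. Since $\rho(s)/s$ is nondecreasing, $\beta_nd\le\max\{\rho_n,\rho(d)\}$. Using $\rho_n\le1/2$,
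$$\langle z(u,\sigma e),\theta\rangle\le1-\rho_n-\tfrac14\rho(d)+\tfrac14(2\rho_n+\rho(d))=1-\rho_n/2.\qquad∎$$

A spike multiplies the wealth of the bet $u$ by only $\rho_n$. Moving the bet by $n^{-1/2}$ towards $\sigma e$ improves this by a constant factor. The comparator can make that move, but the bettor does not know $\sigma$ in advance.

We will use two elementary facts.

* **(F1)** Let $v\in\mathcal K_\rho$ be determined before round $t$, with $w_t(v)>0$. Suppose $\mathbb E[g_t/w_t(v)\mid\mathcal F_{t-1}]=-\xi v$, where either $\xi=0$, or $\xi>0$ and $|v|=1$. Then every bettor has $\mathbb E[\ell_t(v)-\ell_t(\theta_t)\mid\mathcal F_{t-1}]\le-\xi\langle v,v-\theta_t\rangle\le0$. This follows from convexity and $|\theta_t|\le1$.
* **(F2)** A binomial variable with mean at least $8$ reaches half its mean with probability at least $1/2$, by Chebyshev's inequality.

Our sequences do not depend on the bettor. The lower bounds therefore cover randomized bettors, by conditioning on their randomness.

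### 3.3 Regret under linear growth

**Theorem 1.** *Let $\rho$ be any profile.*

*(a) In every $(\rho,D,L)$-regular space, Algorithm 1 with (5) and $\eta=1/(2H)$ satisfies*
$$\mathrm{Regret}_T\le t_0+6HA_T/c$$
*whenever (1) holds. It does not need to know $c$, $t_0$ or $T$.*

*(b) There is a random sequence in the unit ball of $X_\rho$ with the following properties. For every realization and every choice of bets in $\mathcal K_\rho$, we have $\|G_t\|\ge t/8$ for all $t\ge1$. For every bettor and every $T\ge512$,*
$$\mathbb E\,\mathrm{Regret}_T\ge c_0A_T,$$
*where $c_0>0$ is an absolute constant.*

*Proof.* **Upper bound.** Let $\bar\delta_t=1$ for $t\le t_0$, and $\bar\delta_t=\min\{1,\rho_{t-1}/(\eta c)\}$ afterwards. By (1) and (3), $\delta_t\le\bar\delta_t$. The sequence $\bar\delta_t$ is nonincreasing, and $\sum_{s\le t}1/w_s\le2t$ for all $t$. Summation by parts gives
$$\sum_{t\le T}\delta_t/w_t\le2\sum_{t\le T}\bar\delta_t\le2t_0+2A_T/(\eta c).$$
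Lemmas 3 and 4 now bound the regret by $4HA_T+t_0+2HA_T/c$.

**The sequence.** Let $\lambda=2^{-11}$ and $u_1=e_0$. For $n=4,8,16,\dots$, epoch $n$ consists of the rounds $64n<t\le128n$. It has a quota of $M_n=\lfloor n\rho_n\rfloor\ge1$ spikes.

Until the quota is filled, each round of epoch $n$ is a spike round with probability $\rho_n/3$. In a spike round, take an unused basis vector $e$ of type $n$ and a uniform sign $\sigma$, and set
$$g_t=z(u_t,\sigma e),\qquad\mu_t=\lambda/\sqrt n,\qquad u_{t+1}=\sqrt{1-\mu_t^2}\,u_t+\mu_t\sigma e.$$
In every other round, including the first $256$, set $g_t=-u_t$, $\mu_t=0$ and $u_{t+1}=u_t$.

Each $u_t$ is a Euclidean unit vector in $\mathcal C$, so $u_t\in\mathcal K_\rho$. By (3), $\sum_t\mu_t^2\le\lambda^2\sum_{j\ge2}2^{-j/2}\le2\lambda^2$. Consequently,
$$\langle u_s,u_t\rangle=\prod_{s\le r<t}\sqrt{1-\mu_r^2}\ge\tfrac12\qquad(s\le t).\tag{6}$$

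**Linear growth.** Since $e_0\in\mathcal K_\rho$, we have $\|G_t\|\ge-\langle G_t,e_0\rangle$. Whatever the bet, a round without a spike contributes at least $1/4$ to the right side, by (6). A spike of type $n$ contributes at least $-2/\rho_n$, by Lemma 6.

At a time $t$ in epoch $n$, the sum of $1/\rho_{n'}$ over past spikes, with $n'$ their types, is at most $2n\le t/32$. This also bounds the number of spikes. Hence $\|G_t\|\ge\frac14\cdot\frac{31}{32}t-\frac t{16}\ge t/8$.

**Regret.** If round $t$ has spike probability $p=\rho_n/3\le1/6$, then
$$\mathbb E[g_t/w_t(u_t)\mid\mathcal F_{t-1}]=-\Big(\frac{1-p}2-\frac{1-\rho_n}3\Big)u_t.$$
In the other rounds this expectation is $-u_t/2$. By (F1), it suffices to bound from below the expectation of $\sum_{t\le T}(\ell_t(u_t)-\ell_t(u_{T+1}))$.

Let $\pi_t=\langle u_t,u_{T+1}\rangle$, and let $U$ be the number of spikes up to time $T$. A round without a spike contributes
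$$\ln\frac{1+\pi_t}2\ge\frac12\ln\pi_t\ge-\frac12\sum_{s=t}^T\mu_s^2.$$
Together these rounds contribute at least $-\frac12\sum_{s\le T}s\mu_s^2\ge-64\lambda^2U=-\lambda U/32$.

In a spike round, $w_t(u_t)=\rho_n$, whereas
$$w_t(u_{T+1})=1-(1-\rho_n)\pi_t+\tfrac14\beta_n\mu_t\pi_{t+1}\ge\rho_n(1+\lambda/8).$$
Such a round contributes at least $\lambda/16$. Thus $\mathbb E\,\mathrm{Regret}_T\ge\lambda\,\mathbb EU/32$.

By (F2), each completed epoch fills its quota with probability at least $1/2$. So $\mathbb EU\ge\frac14\sum_nn\rho_n$, where the sum is over completed epochs. If $n^*$ is the last of these, then $T<256n^*$ and
$$A_T\le256A_{n^*}\le256\Big(3+\sum_nn\rho_n\Big)\le1024\sum_nn\rho_n.\qquad∎$$

For $\rho(s)=s$, a single sequence therefore has regret $O(\ln T)$ on the halved space, by Lemma 1, and forces regret $\Omega(\sqrt T)$ on the whole space. The bound covers all barriers, step sizes and optimistic hints computed from past data. Up to time $T$ the construction needs only $O(A_T)$ coordinates, and the proofs are unchanged if the others are deleted.

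### 3.4 Expected rejection time

A regret lower bound does not by itself limit a test, which may be tuned to $\alpha$ and need not bet. We give a separate argument for tests.

**Theorem 2.** *Let $b=\ln(1/\alpha)\ge1$.*

*(a) In a $(\rho,D,L)$-regular space, run Algorithm 1 with (5) and $\eta=c/(4H)$. Then $\tau=\inf\{t:W_t\ge1/\alpha\}$ has level $\alpha$, and every i.i.d. alternative with $c(Q)\ge c$ satisfies*
$$\omega_*\,\mathbb E_Q\tau\le b+CA_b,$$
*where $C$ depends only on $c,D,L$.*

*(b) Suppose $t\rho_t\to\infty$. For all sufficiently small $\alpha$ there is a mean-zero law $P$ on the unit ball of $X_\rho$ with the following property. For every test with level $\alpha$ under i.i.d. sampling from $P$, some $Q$ with $c(Q)\ge1/4$ has*
$$\omega_*\,\mathbb E_Q\tau\ge b+c_1b\rho_b,$$
*where $c_1>0$ is an absolute constant.*

*In particular, for $\rho(s)=s^a$ with $1\le a<2$, the minimax overhead on $X_\rho$ over $\{Q:c(Q)\ge1/4\}$ is $\Theta(b^{1-a/2})$.*

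*Proof.* **Upper bound.** Under $\mathcal H_0$ the wealth is a nonnegative martingale, so Ville's inequality gives the level.

Under $Q$, put $Y_t=w_t(\theta_*)/w_t$ and $r_t=\mathbb E[Y_t-1\mid\mathcal F_{t-1}]$. By (2),
$$r_t\ge\mathbb E[Y_t+Y_t^{-1}-2\mid\mathcal F_{t-1}]+c\delta_t\ge\tfrac12\mathbb P(Y_t>2\mid\mathcal F_{t-1})+c\delta_t.$$
Since $w_t\ge\delta_t$, we also have $\delta_t/w_t\le2\delta_t/w_t(\theta_*)+\mathbf 1\{Y_t>2\}$. Together with $\mathbb E[1/w(\theta_*)]\le1$, these bounds give
$$\mathbb E[H\eta\delta_t/w_t\mid\mathcal F_{t-1}]\le2H\eta\,r_t/c=r_t/2.$$

Let $\nu=\min\{\tau,T\}$ and $x=\mathbb E\nu$. Apply Lemmas 3 and 4 at time $\nu$ with $\theta=\theta_*$, and take expectations. All terms are bounded, because $1/w_t\le2T$. Since $\Psi$ is concave,
$$\mathbb E\sum_{t\le\nu}r_t\le\Psi(2x)+\tfrac12\,\mathbb E\sum_{t\le\nu}r_t,\qquad\text{so}\qquad\mathbb E\sum_{t\le\nu}r_t\le16HA_x/c.$$
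Now $\ln W_\nu\le b+\ln2$ and $\ln w_t(\theta_*)\le\ln w_t+Y_t-1$. Wald's identity yields
$$\omega_*x\le b+\ln2+16HA_x/c.\tag{7}$$
As $\omega_*\ge c$ and $A_x\le2\sqrt x$, (7) implies $x=O(b)$, with a constant depending only on $c$ and $H$. Monotonicity of $\rho_t$ then gives $A_x=O(A_b)$. Substitute this in (7) and let $T\to\infty$.

**The alternatives.** Set
$$m=\lceil b/\ln2\rceil,\quad n=400m,\quad\epsilon=\rho_n,\quad p=\epsilon/16,\quad q=\lfloor n\epsilon/128\rfloor.$$
As $\alpha\to0$, we have $\epsilon\to0$ and $n\epsilon\to\infty$. We may therefore assume $q\ge n\epsilon/256$.

For $\sigma\in\{\pm1\}^q$, let $Q_\sigma$ give mass $1-p$ to $-e_0$, and mass $p/q$ to each spike $z(e_0,\sigma_ie_{n,i})$ with $i\le q$. By Lemma 6,
$$c(Q_\sigma)\ge-\langle\bar g,e_0\rangle\ge(1-p)/2-2p/\epsilon\ge1/4.$$

The bet $e_0$ has growth rate $\omega_0=(1-p)\ln2+p\ln\epsilon$, which tends to $\ln2$. Compare it with
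$$\theta_\sigma=\sqrt{1-q/n}\,e_0+n^{-1/2}\sum_{i\le q}\sigma_ie_{n,i}\in\mathcal K_\rho.$$
Relative to $e_0$, this bet loses at most $q/(2n)\le\epsilon/256$ in log wealth on the outcome $-e_0$. It gains at least $\ln(5/4)$ on a spike. Therefore
$$\omega_*(Q_\sigma)\ge\omega_0+\epsilon\Big(\frac{\ln(5/4)}{16}-\frac1{256}\Big)\ge\omega_0+\frac\epsilon{100}.\tag{8}$$

**The null.** Let $P$ give mass $(1-p)/2$ to $-e_0$, mass $7/16+p/2$ to $e_0$, and mass $1/(32q)$ to each of the $2q$ spikes $z(e_0,\pm e_{n,i})$. The masses sum to one and the mean is zero.

Let $\bar Q$ be the uniform mixture of the product laws $Q_\sigma^\infty$, with expectation $\bar{\mathbb E}$. Let $Z_t$ be its likelihood ratio against $P^\infty$ after $t$ rounds. Under $\bar Q$, a round multiplies $Z_t$ by

* $2$, for the outcome $-e_0$;
* $\epsilon$, for a spike whose index $i$ is new;
* $2\epsilon\le1$, for a spike whose index has appeared before.

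Call the last case a *repeat*. Only repeats give evidence beyond that of the bet $e_0$, and we show that there are few of them.

**Lower bound.** Let $x=\bar{\mathbb E}\tau$. It suffices to bound $(\omega_0+\epsilon/100)x$ from below, by (8) and because some $\sigma$ has $\mathbb E_{Q_\sigma}\tau\ge x$. If $x>1.01m$, then $\omega_0x\ge1.005b$ for small $\alpha$, and we are done. So assume $x\le1.01m$.

Since $Z_t\le2^t$, we have $\bar Q(\tau\le t)\le2^t\alpha$. Summing over $t<m$ gives $\bar{\mathbb E}(m-\tau)_+\le2^m\alpha\le2$. Hence
$$x\ge m-2,\qquad\bar{\mathbb E}(\tau-m)_+\le m/100+2.$$
The expected number of repeats in the first $m$ rounds is at most $\binom m2p^2/q\le\epsilon m/800$. Given the past, each round is a spike with probability $p$. So the expected number of later repeats up to time $\tau$ is at most $p\,\bar{\mathbb E}(\tau-m)_+\le\epsilon m/1600+1$.

Wald's change of measure [Wal45] gives $\bar{\mathbb E}[1/Z_\tau]\le P^\infty(\tau<\infty)\le\alpha$. By Jensen's inequality and Wald's identity,
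$$b\le\bar{\mathbb E}\ln Z_\tau\le\omega_0x+3\epsilon m/1600+1.$$
For small $\alpha$ it follows that
$$(\omega_0+\epsilon/100)x\ge b+13\epsilon m/1600-2\ge b+\epsilon m/200.$$
Finally, $\epsilon m=n\rho_n/400\ge b\rho_b/400$ by (3). ∎

The leading term $b/\omega_*$ agrees with the first-order results of [WSSJ25, AR25]. In one-parameter exponential families, the next term has order $\ln b$ [Pol78]. Theorem 2 shows that every power of $b$ in $(0,1/2]$ occurs as the minimax second-order term on some strongly convex decision space, even under linear growth. The largest power occurs for a familiar norm.

**Example 1** (Dense plus sparse observations). *Let $B_2$ and $B_1$ be the unit balls of $\ell_2$ and $\ell_1$, and consider alternatives with $c(Q)\ge1/4$. If the observations range over $B_2$, the minimax overhead is $O(\ln b)$. If they range over $B_2+B_1$, it is $\Theta(\sqrt b)$, although $B_2\subset B_2+B_1\subset2B_2$.*

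The proof is in Appendix B.

### 3.5 Regret without linear growth

For arbitrary data, spikes of different types can be combined at different distances from the boundary.

**Theorem 3.** *Let $\rho$ be any profile.*

*(a) In every $(\rho,D,L)$-regular space and for every $T$, Algorithm 1 with a suitable depth function has $\mathrm{Regret}_T\le3H\sqrt{T\Lambda_T}$.*

*(b) Under (R1) alone, FTRL with the barrier $-\eta^{-1}\ln(1-\|\theta\|_*^2)$ and $\eta\le1/(6D)$ has $\mathrm{Regret}_T\le6D\eta T+(1+\ln T)/\eta$.*

*(c) For every $T$ above an absolute constant, some random sequence in the unit ball of $X_\rho$ forces $\mathbb E\,\mathrm{Regret}_T\ge c_2\sqrt{T\Lambda_T}$ for every bettor, where $c_2>0$ is absolute.*

*Proof.* **Part (a).** Let $\eta=\sqrt{\Lambda_T/T}\ge\rho_T$. If $\eta>1/(2H)$, take $\delta\equiv1$, which has regret at most $T\le2H\eta T$. Otherwise let
$$S_\eta(x)=\eta^{-1}\big(2xN(x)+\ln(1/x)\big),\qquad\eta\le x\le1.$$
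This function is continuous and strictly decreasing. Let $\delta$ be its inverse, extended by $1$ on the left and by $\eta$ on the right.

Then $\ln\delta$ is $\eta$-Lipschitz and $\delta\ge\eta$, so we may take $\zeta=3\eta\delta_t$ in Lemma 2. If $\delta_t<1$, then $S\ge2\delta_tN(\delta_t)/\eta$. Case 3 therefore applies, with $\kappa\le16DL^2\eta$. Thus Lemma 3 holds with $k_t=H\eta$.

Since $N(\eta)\le T$, Fubini's theorem gives $\int_\eta^12xN(x)\,dx\le\int_0^T\min\{1,\rho_t\}^2dt\le1+\Lambda_T$. Hence
$$\Psi(2T)\le2\eta T+\int_\eta^1S_\eta(x)\,dx\le2\eta T+3\Lambda_T/\eta.$$
The regret is at most $(5+2H)\sqrt{T\Lambda_T}$.

**Part (b).** This is Algorithm 1 with $\delta$ defined by
$$\eta S=\frac1\delta-\frac1{2-\delta}=\frac{2(1-\delta)}{\delta(2-\delta)}.$$
Differentiation gives $|\delta'|\le\eta\delta^2$, so we may take $\zeta=4\eta\delta_t^2$, as in Lemma 4. Cases 1 and 2 of Lemma 2, which do not use (R2), give $\kappa\le D\eta$. So Lemma 3 holds with $k_t=3D\eta$. Finally, $\delta(S)\le\min\{1,1/(\eta S)\}$ gives $\Psi(2T)\le(1+\ln T)/\eta$.

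**Part (c).** Let $I=\lfloor\frac18\log_2T\rfloor$, $\epsilon_j=\rho_{4^j}$ and $\gamma_j=2^j\epsilon_j$. By (3), the $\gamma_j$ are nonincreasing and $2^{-j}\le\gamma_j\le1$. For $1\le j\le I$ put
$$\Sigma=\sum_{i=1}^I\gamma_i^2,\qquad T_j=\lfloor T\gamma_j^2/\Sigma\rfloor,\qquad M_j=\lfloor\epsilon_jT_j/4\rfloor.$$
For large $T$ we have $\epsilon_jT_j\ge4^{-j}T_j\ge\sqrt T/I-1\ge16$.

The sequence has $I$ epochs, of lengths $T_j$, followed by zero observations. It maintains a vector $v$, initially $0$. At the start of epoch $j$, add a multiple of an unused type-$1$ basis vector to $v$ so that $|v|^2=1-\epsilon_j$. In each round let $u=v/|v|$ and
$$y=1-(1-\epsilon_j)|v|\in[\epsilon_j,2\epsilon_j].$$
Until the epoch contains $M_j$ spikes, proceed as follows.

* With probability $y/(2-\epsilon_j)$, output $z(u,\sigma e)$, where $e$ is an unused basis vector of type $4^j$ and $\sigma$ is a uniform sign. Then add $\sigma e/\sqrt{T_j}$ to $v$.
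* With the remaining probability $(1-\epsilon_j)(1+|v|)/(2-\epsilon_j)$, output $-u$.

After $M_j$ spikes, output $0$ for the rest of the epoch.

During epoch $j$ we have $|v|^2\le1-3\epsilon_j/4\le1-\epsilon_{j+1}$, so the next epoch can start. Since $T_j\ge4^j$, the vector $v$ stays in $\mathcal C$, and hence in $\mathcal K_\rho$. The probabilities make $\mathbb E[g_t/w_t(v)\mid\mathcal F_{t-1}]=0$. By (F1), it suffices to compare the current $v$ with its final value $\bar v$.

Increments of $v$ made after round $t$ are orthogonal to $g_t$. So $v$ and $\bar v$ have equal losses in rounds without a spike. In a spike round of epoch $j$,
$$\ell_t(v)-\ell_t(\bar v)=\ln\Big(1+\frac{\gamma_j}{4y\sqrt{T_j}}\Big)\ge\frac{2^j}{16\sqrt{T_j}}.$$
The spike probability is at least $\epsilon_j/2$ until the quota is filled. By (F2), the epoch contains $M_j\ge\epsilon_jT_j/8$ spikes with probability at least $1/2$. Therefore
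$$\mathbb E\,\mathrm{Regret}_T\ge\frac1{256}\sum_{j=1}^I\gamma_j\sqrt{T_j}\ge\frac1{256}\sqrt{T\Sigma/2}.$$
Finally, monotonicity and $\gamma_0\le2\gamma_1$ give $\Lambda_T\le3\sum_{j=0}^{8I}\gamma_j^2\le36\Sigma$. ∎

The algorithm in (b) is the FTRL+Barrier of [CW25], with $|\theta|$ replaced by $\|\theta\|_*$. After tuning $\eta$, its regret is $O(\sqrt{T\ln T})$. Part (c) with $\rho(s)=s$ shows that no bettor improves this order over all strongly convex decision spaces. More generally, regret $O(\sqrt T)$ is possible throughout the class with profile $\rho$ if and only if $\sum_t\rho_t^2<\infty$, that is,
$$\int_0^1\Big(\frac{\rho(s)}s\Big)^2\frac{ds}s<\infty.$$

## 4 Conclusion

Strong convexity and linear growth give logarithmic regret on a halved decision space, but they do not suffice on the whole space. The missing quantity is the modulus of smoothness. For each modulus we found the minimax order of the regret, with and without linear growth, and a closed-form interior point method that attains it. For moduli $s^a$ with $1\le a<2$, the method also attains the optimal order of the overhead among all sequential tests.

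We have not determined the overhead for the Hilbert profile, where we prove only the upper bound $O(\ln\ln(1/\alpha))$. We have also not optimized the dependence on $c$, $D$ and $L$.

## References

[ABRT08] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[AHR12] J. Abernethy, E. Hazan, A. Rakhlin. Interior-point methods for full-information and bandit online learning. IEEE Trans. Inf. Theory, 2012.

[AMZ26] S. Arnold, P. Masini, J. Ziegel. Multivariate betting: Leveraging the covariance for sequential mean testing. arXiv:2612.14533.

[AR25] S. Agrawal, A. Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

[BFR20] B. Bilodeau, D. Foster, D. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. ICML, 2020.

[CO96] T. Cover, E. Ordentlich. Universal portfolios with side information. IEEE Trans. Inf. Theory, 1996.

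[CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[CW25] C. Chen, J.-K. Wang. Optimistic interior point methods for sequential testing by betting. arXiv:2502.07774.

[DA26] V. Deep, S. Agrawal. Beyond first-order asymptotics in sequential mean testing. arXiv:2606.04520.

[HLGS17] R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040.

[JPR25] Z. Jia, Y. Polyanskiy, A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.

[KdP21] T. Kerdreux, A. d'Aspremont, S. Pokutta. Projection-free optimization on uniformly convex sets. AISTATS, 2021.

[Ora26] F. Orabona. Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. arXiv:2610.25821.

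[Pol78] M. Pollak. Optimality and almost optimality of mixture stopping rules. Ann. Statist., 1978.

[RS15] A. Rakhlin, K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340.

[RW24] J. Ryu, G. Wornell. Gambling-based confidence sequences for bounded random vectors. ICML, 2024.

[Vil39] J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

[Wal45] A. Wald. Sequential tests of statistical hypotheses. Ann. Math. Statist., 1945.

[WSSJ25] I. Waudby-Smith, R. Sandoval, M. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818.

[Zha26] J. Zhao. From approachability residuals to anytime-valid evidence: The online convex geometry of testing by betting. arXiv:2608.09450.

## A Proof of Lemma 5

Let $F(\theta)=|\theta|^2+\rho(\operatorname{dist}(\theta,\mathcal C))$. This function is continuous, even and convex, and it equals $1$ on the boundary of $\mathcal K_\rho$. Since $\rho$ is convex and $\rho(s)\le s^2$ for $s\ge1$, it is $2$-Lipschitz on $[0,1]$. So $F$ is $4$-Lipschitz on the Euclidean unit ball.

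**(R1).** Let $u,h,\theta$ be as in (R1), and let $x=(u+\theta)/2$. Then $F(x)\le1-|\theta-u|^2/4$. Some boundary point of $\mathcal K_\rho$ lies within Euclidean distance $1-\|x\|_*$ of $x$. Hence
$$|\theta-u|^2/4\le4(1-\|x\|_*)\le4(1-\langle h,x\rangle)=2(1-\langle h,\theta\rangle).$$
As $\|\cdot\|_*\le2|\cdot|$, (R1) holds with $D=8$.

**(R2).** The function $\rho(\sqrt\cdot)$ is concave and subadditive. By the parallelogram law, for all $x$ and $v$,
$$\rho(|x+v|)+\rho(|x-v|)\le2\rho\big(\sqrt{|x|^2+|v|^2}\big)\le2\rho(|x|)+2\rho(|v|).$$
Fix $\|u\|_*=1$, and take $x$ to be $u$ minus its Euclidean projection onto $\mathcal C$. For $|v|\le1$ we obtain
$$F(u+v)+F(u-v)\le2+2|v|^2+2\rho(|v|)\le2+4\rho(|v|).$$

Let $f$ be a subgradient of $F$ at $u$. Then $\langle f,u\rangle\ge1$, and $h=f/\langle f,u\rangle$ has $\|h\|=\langle h,u\rangle=1$. If $\langle h,v'\rangle=0$, then $F(u-v')\ge1$. Convexity also gives $\|\cdot\|_*\le\max\{1,F(\cdot)\}$. Therefore
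$$\|u+v'\|_*\le1+4\rho(|v'|)\qquad\text{whenever }\langle h,v'\rangle=0\text{ and }|v'|\le1.$$

Suppose $s=\|v\|_*\le1/4$. Put $r=\langle h,v\rangle\in[-s,s]$ and $v'=(v-ru)/(1+r)$. Then $\langle h,v'\rangle=0$ and $|v'|\le2s/(1+r)\le1$. Since $\rho(ks)\le k^2\rho(s)$ for $k\ge1$,
$$\|u+v\|_*=(1+r)\|u+v'\|_*\le1+r+\frac{16\rho(s)}{1+r}\le1+r+22\rho(s).$$
Adding the same inequality for $-v$ gives (R2) with $L=22$. If $s>1/4$, then $s\le4\rho(s)$ and the triangle inequality suffices. ∎

## B Proof of Example 1

A Hilbert space is $(s^2,1,1)$-regular, so the claim for $B_2$ follows from Theorem 2(a). For $B_2+B_1$, the dual norm is $\|\theta\|_*=|\theta|+\|\theta\|_\infty$.

**Upper bound.** By Theorem 2(a) with $\rho(s)=s$, it suffices to verify (R1). Write $h=h_2+h_1$ with $h_2\in B_2$ and $h_1\in B_1$. The equality $\langle h,u\rangle=1$ forces $h_2=u/|u|$. So
$$x:=1-\langle h,\theta\rangle\ge(1-\|\theta\|_*)+(|\theta|-\langle h_2,\theta\rangle),$$
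and both brackets are nonnegative. With $r=|\theta|/|u|$ we get $|\theta-ru|^2\le2x$. Thus $\|\theta-ru\|_*\le2\sqrt{2x}$ and $|r-1|\le2\sqrt{2x}+x$. Since $x\le2$, it follows that $\|\theta-u\|_*\le5\sqrt{2x}$. So (R1) holds with $D=13$.

**Lower bound.** Follow the proof of Theorem 2(b) with $\rho(s)=s$, so that $\epsilon=n^{-1/2}$ and $\beta_n=1$. Let $e_0$ now be a vector with $n$ coordinates equal to $\epsilon$ and the rest zero. Let the $e_{n,i}$ be coordinate vectors outside its support. Multiply all observations by $1+\epsilon$, and divide the bets $e_0$ and $\theta_\sigma$ by $1+\epsilon$.

Pairings and likelihood ratios are unchanged, so only the norms need checking. Both rescaled bets have dual norm at most $1$. Since $\|\epsilon e_0\|_1=1$, we have $\pm(1+\epsilon)e_0\in B_2+B_1$. A rescaled spike equals
$$(1-\epsilon/2)e_0+\Big[(\epsilon/2-\epsilon^2)e_0\pm\tfrac{1+\epsilon}4e_{n,i}\Big].$$
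The bracket has $\ell_1$ norm $\frac12-\epsilon+\frac{1+\epsilon}4\le1-\epsilon/2$. The spike therefore has norm at most $1-\epsilon/2$, as in Lemma 6, and the rest of the proof applies unchanged. ∎
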